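\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\e}{\varepsilon}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Flicker-induced rotation of illusory funnels]{Flicker-induced rotation of illusory funnel patterns in a scalar neural field near onset}
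\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Billock and Tsou observed that static concentric rings bordered by a flickering region induce the illusion of a rotating fan. Tamekue, Prandi and Chitour noted that their Amari-type model cannot produce this percept, and suggested that flicker is responsible for illusory motion. We prove that flicker can cause such motion in the one-population Amari equation with a symmetric Mexican-hat kernel, without adaptation or delay. The response function is a logistic sigmoid with positive threshold, and the connectivity lies in an explicit range in which the resting cortex is stable. The input is rotation invariant. It consists of rings of small contrast $c$ and of a wide annulus flickering with depth $d$. For a mean input near the onset of pattern formation and a suitably tuned cortical scale, we construct exponentially stable funnel patterns that rotate in either direction. Their speed is $\pm c\,d^2(K+O(|c|+d^2))$. For every ring wavelength, $K\neq0$ outside a discrete set of ring positions and a finite set of flicker frequencies. The annulus creates the funnel, and the rings and the flicker together set it in motion. Rotation is impossible without flicker, and the lower end of the connectivity range is sharp.

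\medskip\noindent\textbf{MSC codes.} 92C20, 35B36, 45K05, 45G15, 37G40.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since the work of Ermentrout and Cowan \cite{EC}, geometric hallucinations have been understood as periodic patterns of activity in the primary visual cortex (V1), seen through the retino-cortical map. Stripes in one cortical direction are perceived as a funnel (a fan of rays), and stripes in the other as a tunnel (concentric rings). Such patterns arise spontaneously when the resting state of V1 is unstable \cite{EC,BCGTW}. Illusions induced by a stimulus pose a different problem, because the resting cortex is stable and the input must produce the pattern. We study an illusion of this kind in which the percept has less symmetry than the stimulus, and moves although nothing in the stimulus does.

\subsection{Billock and Tsou's rotating illusion}

Billock and Tsou \cite{BT} placed a static pattern in the fovea or in the periphery and flickered the remaining region. A funnel stimulus induced an illusory tunnel. A tunnel stimulus induced an illusory funnel, and this funnel \emph{rotated}.

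Tamekue, Prandi and Chitour \cite{TPC} studied the first experiment with a scalar Amari-type equation and static inputs. They proved that linear and several nonlinear response functions fail to reproduce it, and found numerically that others succeed. They pointed out that their modeling cannot reproduce the second experiment, since the unique stationary state inherits the rotation invariance of the stimulus \cite[Section~6]{TPC}. They also proposed that flicker is the origin of the perceived motion \cite[Section~1.2]{TPC}.

Bolelli and Prandi \cite{BP} added time-periodic inputs to this framework. In their contractive regime the periodic response is unique, so flicker can move illusory rings radially but cannot break rotation invariance. Rotating percepts were simulated by Nicks \emph{et al.} \cite{Nicks} in a model with state-dependent forcing and an additional adaptation variable. Rule, Stoffregen and Ermentrout \cite{RSE} obtained patterns from uniform flicker by resonance in a network with two populations. To our knowledge, no stable rotating response of the scalar Amari equation with a symmetric kernel to a rotation-invariant input has been obtained before.

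\subsection{Neural field model, strategy of study, and presentation of the results}

We consider the equation of \cite{Amari,TPC,BP},
\begin{equation}\label{NF}\tag{NF}
\partial_ta=-a+\mu\,\omega\ast f(a)+I,
\end{equation}
where $a(x,t)$ is the average membrane potential, $\omega$ is a difference of Gaussians and $f$ is a logistic sigmoid. The coordinate $x_1$ represents log-eccentricity and $x_2$ the polar angle. The input is
\begin{equation}\label{input}
I(x,t)=c\,T(x_1)+(b+d\cos\Omega t)\,\chi(x_1),
\end{equation}
where $T$ is a localized tunnel pattern and $\chi$ is the profile of the flickering annulus.

Our main result, Theorem~\ref{main}, holds for $\mu$ in an explicit interval with left endpoint $\mu_*=1/(\|f'\|_\infty\max\wh\omega)$. For a wide annulus, and for suitable values of $b$ and of the cortical scale, it provides exponentially stable solutions which are close, inside the annulus, to
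\[
u_b+\alpha\cos^3(x_1/L)\cos\bigl(q(x_2-vt)\bigr).
\]
This is a funnel of small amplitude that fills the flickering region and rotates with speed $v$. For small $c$ and $d$,
\[
v=c\,d^2\bigl(K+O(|c|+d^2)\bigr),
\]
and $K\ne0$ apart from a discrete set of positions of the tunnel and finitely many frequencies. Two elementary results complete the picture. There is no rotation without flicker (Proposition~\ref{static}). If $\mu<\mu_*$, no rotation-invariant input sustains a funnel (Proposition~\ref{weak}). The scope of the theorem is discussed in Section~\ref{conclusion}.

The difficulty is that \eqref{NF} is a gradient system at each instant. Its stationary states have real spectrum, so rotation cannot come from a Hopf bifurcation of such a state. We use a different mechanism. Flicker deforms a pattern along a closed loop of shapes, and the pattern turns by an angle proportional to an area enclosed by that loop (Proposition~\ref{speed}). This is a geometric phase, like those of swimming at low Reynolds number \cite{SW} and of reversible ratchets \cite{Sin}. The area vanishes for a mirror-symmetric pattern, in line with the known link between broken parity and drift \cite{CGG}. We must therefore construct a stable funnel with no mirror symmetry, and prove that its area is not zero.

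For the first task we reduce the wide annulus to a fourth-order problem with clamped ends, of the type known in convection \cite{Segel}. We work where its even and odd ground states cross. A mixture of the two is a funnel with slightly twisted rays. For the second task we compute the area for a very slow flicker and a slowly varying test stimulus. Analyticity then carries the conclusion to actual tunnel stimuli and to other frequencies.

Section~\ref{assumptions} gives the assumptions and Section~\ref{prelim} the preliminary results. Section~\ref{motion} contains the two obstructions and the formula for the speed. Section~\ref{repro} proves the main theorem, using two asymptotic lemmas proved in Appendix~\ref{appendix}.

\subsection{General notations}

The cortex is the cylinder $\cC=\R\times(\R/P\Z)$, and integrals are over $\cC$ unless the variable is shown. We write $\partial_2=\partial_{x_2}$ and $\tau_\vartheta u(x)=u(x_1,x_2+\vartheta)$. The shifts $\tau_\vartheta$ represent rotations of the visual field. We set $\cX=L^2\cap L^\infty$ and $\langle u,u'\rangle_g=\int g\,u\,\overline{u'}$. A function is \emph{decaying} if it is bounded by $Ce^{-\eta|x_1|}$ for some $\eta>0$. Fourier transforms are taken with $e^{-i\xi\cdot x}$. The letter $C$ denotes positive constants, and $u\asymp u'$ means $C^{-1}u'\le u\le Cu'$.

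\section{Assumptions on parameters and mathematical modeling of the stimulus}\label{assumptions}

\subsection{Assumptions on parameters in the Amari-type equation}

\subsubsection*{Coupling kernel}
We take
\[
\omega(x)=\frac{e^{-|x|^2/2\sigma_1^2}}{2\pi\sigma_1^2}-\kappa\,\frac{e^{-|x|^2/2\sigma_2^2}}{2\pi\sigma_2^2},\qquad 0<\sigma_1<\sigma_2,\quad \kappa\sigma_2^2>\sigma_1^2 .
\]
Then $\wh\omega(k)=e^{-\sigma_1^2k^2/2}-\kappa e^{-\sigma_2^2k^2/2}$ attains its maximum at a single $k>0$, and this maximum is positive and nondegenerate. We choose the unit of length so that it is at $k=1$. We write $Wu=\mu\,\omega\ast u$ and $w=\mu\wh\omega$. The operator $W$ maps $L^2$ to $\cX$, and bounded functions to real-analytic functions.

\subsubsection*{Response function}
We use the smooth sigmoid mentioned in \cite[Section~2.1]{TPC},
\[
f(u)=\bigl(1+e^{-\gamma(u-\nu)}\bigr)^{-1}-\bigl(1+e^{\gamma\nu}\bigr)^{-1},\qquad \gamma,\nu>0.
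\]
Since the threshold $\nu$ is positive, $f'(0)<\|f'\|_\infty=\gamma/4$. This matters: the theorems of \cite{TPC} concern functions with $f'(0)=\|f'\|_\infty$.

\subsubsection*{The connectivity parameter}
Set
\[
\mu_*=\frac1{\|f'\|_\infty\,\wh\omega(1)}<\mu_c=\frac1{f'(0)\,\wh\omega(1)}.
\]
The resting state $a=0$ is linearly stable for $\mu<\mu_c$. For $\mu_*<\mu<\mu_c$ there is a unique $u_*\in(0,\nu)$ such that $g_*:=f'(u_*)=1/w(1)$. The Landau coefficient of stripes at this level is
\begin{equation}\label{Gamma}
\Gamma=-\frac{f'''(u_*)}{2g_*}-\frac{f''(u_*)^2}{g_*}\left(\frac{w(0)}{1-g_*w(0)}+\frac12\,\frac{w(2)}{1-g_*w(2)}\right).
\end{equation}
In Section~\ref{repro} we assume
\begin{equation}\label{H}\tag{H}
\mu_*<\mu<\mu_c\qquad\text{and}\qquad\Gamma>0.
\end{equation}

\begin{remark}\label{range}
With $t=(1-\mu_*/\mu)^{1/2}$ one has $f''(u_*)=\gamma tg_*$ and $f'''(u_*)=\gamma^2g_*(3t^2-1)/2$. Hence $\Gamma>0$ if and only if
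\[
\Bigl(1-\frac{\mu_*}{\mu}\Bigr)\left(3+\frac{4\wh\omega(0)}{\wh\omega(1)-\wh\omega(0)}+\frac{2\wh\omega(2)}{\wh\omega(1)-\wh\omega(2)}\right)<1.
\]
So for every kernel and sigmoid as above, \eqref{H} holds on a nonempty interval with left endpoint $\mu_*$. For $\kappa=1$ and $\sigma_2=\sqrt2\sigma_1$, a choice used in \cite{TPC}, it reads $\mu_*<\mu<\min(\frac{177}{128}\mu_*,\mu_c)$.
\end{remark}

\subsection{Mathematical modeling of the stimulus}

In our unit of length, the retino-cortical map is $re^{i\vartheta}\mapsto\frac P{2\pi}(\log r,\vartheta)$. Thus $P$ measures the size of the cortex relative to the kernel. A \emph{ring input} is a bounded input that does not depend on $x_2$. With $H$ the Heaviside function, a tunnel localized in the fovea or in the periphery is
\begin{equation}\label{tunnel}
T(x_1)=\cos(2\pi\lambda x_1)H(\theta-x_1)\qquad\text{or}\qquad T(x_1)=\cos(2\pi\lambda x_1)H(x_1-\theta).
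\end{equation}
The flickering region is the annulus $|x_1|<\pi L/2$, with edges blurred on a shorter scale $\ell$:
\begin{equation}\label{chi}
\chi(x_1)=\left(1+\frac{\cosh(x_1/\ell)}{\cosh(\pi L/2\ell)}\right)^{-1},\qquad \ell=L^{3/4}.
\end{equation}
The displays of \cite{BT} correspond to $\theta$ near $-\pi L/2$ in the foveal case and near $\pi L/2$ in the peripheral case.

\section{Preliminary results on the Amari-type equation}\label{prelim}

Since $f$ is Lipschitz continuous, \eqref{NF} is globally well posed in $L^\infty(\cC)$.

\begin{definition}
A \emph{pattern of speed $v$} is a bounded solution $a(x,t)=A(x_1,x_2-vt,t)$ of \eqref{NF}, with $A$ periodic in $t$ and $\partial_2A\not\equiv0$. It is \emph{stable} if there are $C,\eta>0$ such that every solution $\tilde a$ with $\|\tilde a(0)-a(0)\|_\infty=\varrho\le C^{-1}$ satisfies
\[
\|\tilde a(t)-\tau_\vartheta a(t)\|_\infty\le C\varrho e^{-\eta t},\qquad t\ge0,
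\]
for some $|\vartheta|\le C\varrho$.
\end{definition}

Let $V=Wf(V)+S$ be a stationary state for a static ring input $S$, and set $g=f'(V)$. The operator $\cL u=u-W(gu)$ is self-adjoint for $\langle\cdot,\cdot\rangle_g$. The function $\partial_2V=\partial_2Wf(V)$ is bounded and satisfies $\cL\partial_2V=0$.

\begin{definition}
The state $V$ is \emph{nondegenerate} if $\partial_2V\not\equiv0$ and the spectrum of $\cL$ on $L^2$ consists of a simple eigenvalue $0$ and a compact subset of $(0,\infty)$.
\end{definition}

We pass from $L^2$ to $L^\infty$ with exponential weights, as in \cite{CT}. If $\varphi(x_1)>0$ and $|(\log\varphi)'|\le\eta\le1$, Young's inequality gives
\begin{equation}\label{weight}
\|\varphi W\varphi^{-1}-W\|\le C\eta\qquad\text{on $L^2$ and on $L^\infty$.}
\end{equation}
We write $\varphi_y=e^{-\eta|x_1-y|}$ for $y\in\R$.

\begin{lemma}\label{spaces}
Let $z\ne-1$. If $z+\cL$ is invertible on $L^2$, then it is invertible on $L^\infty$, and its inverse preserves decaying functions. If $V$ is nondegenerate, then $\partial_2V$ is decaying, and for some $\eta>0$,
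\[
\|e^{-t\cL}-\Pi\|_{L^\infty\to L^\infty}\le Ce^{-\eta t},\qquad \Pi u:=\frac{\langle u,\partial_2V\rangle_g}{\|\partial_2V\|_g^2}\,\partial_2V.
\]
In that case $(\cL+\Pi)^{-1}$ also preserves decaying functions.
\end{lemma}

\begin{proof}
By \eqref{weight}, for small $\eta$ the operator $z+\cL$ is invertible on $\varphi_y^{-1}L^2$, uniformly in $y$. These spaces coincide as sets and contain $L^\infty$. For bounded $h$, the solution of $(z+\cL)u=h$ thus satisfies $\sup_y\|\varphi_yu\|_2\le C\|h\|_\infty$. Hence $W(gu)$ is bounded, and so is $u=(h+W(gu))/(1+z)$. Applying \eqref{weight} on $L^\infty$ with $\varphi=e^{\eta|x_1|}$ gives the statement on decay.

These bounds are locally uniform in $z$, so they pass to integrals of the resolvent over a small circle around $0$. In particular, the Riesz projection at $0$ preserves decaying functions and is continuous on $\varphi_0^{-1}L^2$. It has rank one on the dense subspace $L^2$. It therefore has rank one on $L^\infty$, and its range is spanned by a decaying function. That range contains $\partial_2V$, so the projection is $\Pi$. The rest of the spectrum on $L^\infty$ is a compact subset of $(0,\infty)$, which gives the exponential bound. Finally, $(\cL+\Pi)^{-1}-\Pi$ is the reduced resolvent at $0$, which is another such contour integral.
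\end{proof}

\section{On the modeling of illusory rotation}\label{motion}

Assumption \eqref{H} is not used in this section.

\subsection{Unreproducibility without flicker or with weak connectivity}

The first result localizes Hopfield's energy \cite{Hop} in the manner of \cite{GS}.

\begin{proposition}\label{static}
For a static ring input and any $\mu>0$, every pattern is a stationary solution of \eqref{NF}.
\end{proposition}

\begin{proof}
Let $u=f(a)$ and $\varphi=e^{-\eta|x_1|}$. Multiply \eqref{NF} by $\varphi\,\partial_tu$ and integrate over $\cC$ and over one period of $A$. The quantities
\[
\int\varphi(I-a)\partial_tu\qquad\text{and}\qquad\int\partial_tu\,\bigl(\varphi Wu+W(\varphi u)\bigr)
\]
are time derivatives of rotation-invariant functionals of $a$, so their integrals over the period vanish. By \eqref{weight} and the Cauchy--Schwarz inequality,
\[
D_\eta:=\iint\varphi f'(a)(\partial_ta)^2=\frac12\iint\partial_tu\,\bigl(\varphi Wu-W(\varphi u)\bigr)\le C\eta\iint\varphi|\partial_tu|\le C(\eta D_\eta)^{1/2}.
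\]
Thus $D_\eta\le C\eta$. Since $D_\eta$ is nondecreasing as $\eta\downarrow0$, we get $\partial_ta=0$.
\end{proof}

The second result is a spatially extended version of a contraction property of symmetric networks \cite{CGDRB}.

\begin{proposition}\label{weak}
Let $\mu<\mu_*$. For any ring input, static or not, every solution satisfies $\sup_\vartheta\|a(t)-\tau_\vartheta a(t)\|_\infty\to0$ exponentially.
\end{proposition}

\begin{proof}
The difference $u=a-\tau_\vartheta a$ solves $\partial_tu=-u+\frac\gamma4W(\tilde gu)$ with $0\le\tilde g\le1$. Let $m=\gamma w/4$, so that $\max m<1$, and let $p=1/\max(1,-m)$. Consider first an $L^2$ solution of this linear equation. Then $h=\tilde gu$ satisfies $\int h(u-h)\ge0$. Adding this quantity and integrating over the Fourier variables, we get
\[
\frac12\frac d{dt}\int p|\wh u|^2\le\int\Bigl(-p|\wh u|^2+(pm+1)\Re\bigl(\wh u\,\overline{\wh h}\bigr)-|\wh h|^2\Bigr)\le-\int\Bigl(p-\frac{(pm+1)^2}4\Bigr)|\wh u|^2 .
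\]
The last bracket equals $1-(1+m)^2/4$ where $m\ge-1$ and $p$ elsewhere, so it has a positive lower bound. By \eqref{weight}, the resulting decay also holds for $\varphi_yu$ when $\eta$ is small, uniformly in $y$. Hence $\|W(\tilde gu)\|_\infty$ decays exponentially, and so does $\|u\|_\infty$.
\end{proof}

\subsection{The speed induced by flicker}

\begin{proposition}\label{speed}
Let $V$ be a nondegenerate state for a static ring input $S$, and let $\Omega>0$. There are $r_\Omega,C_\Omega>0$, independent of $\Omega$ for $\Omega\ge1$, with the following property. If $h\in L^\infty(\R)$ and
\[
\varrho:=\|h\|_\infty+|d|(1+\Omega^2)^{-1/2}<r_\Omega,
\]
then the input $S+h(x_1)+d\chi\cos\Omega t$ has a stable pattern $(A,v)$ of period $2\pi/\Omega$. It depends smoothly on $(h,d)$, and $\|A-V\|_\infty+|v|\le C_\Omega\varrho$. It is the only such pair near $(V,0)$ for which $\Pi(A-V)$ has zero time average.

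For $d=0$, one has $v=0$ and $A$ is a nondegenerate state $V_h$. If $g_h$ and $\cL_h$ are associated with $V_h$, and $y=(i\Omega+\cL_h)^{-1}\chi$, then
\begin{equation}\label{law}
v=\frac{\Omega\,J(h,\Omega)}{2\|\partial_2V_h\|_{g_h}^2}\,d^2+O(d^4),\qquad J(h,\Omega):=\Im\int g_h\,\bar y\,\partial_2y.
\end{equation}
\end{proposition}

Up to a constant, $J$ is the area of the loop $t\mapsto\Re(ye^{i\Omega t})$ for the two-form $\int g_h(u\,\partial_2u'-u'\partial_2u)$. This is the geometric phase mentioned in the introduction.

\begin{proof}
\emph{Existence.} We look for $A\in C(\R/\frac{2\pi}\Omega\Z;L^\infty)$ and $v\in\R$ such that
\begin{equation}\label{fixed}
A(t)=\int_0^\infty e^{-s}\tau_{vs}Wf(A(t-s))\,ds+S+h+d\,\Re\frac{e^{i\Omega t}}{1+i\Omega}\,\chi .
\end{equation}
The right-hand side is smooth in $(A,v)$, because $\tau_{vs}$ can be put on the kernel. The linearized equation at $(V,0)$, with source $R$, is
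\[
B-(1+\partial_t)^{-1}W(gB)-v\,\partial_2V=R.
\]
Equivalently, $(\partial_t+\cL)(B-R)=W(gR)+v\,\partial_2V$. By Lemma~\ref{spaces}, the component in $\ker\Pi$ has a unique periodic solution, with a bound independent of $\Omega$. The component along $\partial_2V$ is solvable exactly when its right-hand side has zero average, which determines $v$. Prescribing the average of $\Pi B$ fixes the constant of integration. The inverse has norm at most $C(1+\Omega^{-1})$, and the implicit function theorem applies.

If $d=0$, uniqueness shows that $A$ is independent of $t$, and Proposition~\ref{static} gives $v=0$. The operator $\cL_h$ is close to $\cL$, so its spectrum is positive apart from one simple eigenvalue near $0$. That eigenvalue is $0$, by Lemma~\ref{spaces} and $\cL_h\partial_2V_h=0$.

\emph{Stability.} Fix $t_0$ with $\|e^{-t_0\cL}-\Pi\|\le1/4$. Consider an interval $[t_1,t_1+t_0]$, and rotate so that $a(t_1)=A(t_1)$. A small difference $u=\tilde a-a$ solves $\partial_tu=-u+W(\tilde gu)$, where $\tilde g$ is uniformly close to $g$ if $r_\Omega$ is small. Hence
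\[
\|u(t_1+t_0)-\vartheta\,\partial_2V\|_\infty\le\tfrac13\|u(t_1)\|_\infty,\qquad\text{where }\vartheta\,\partial_2V=\Pi u(t_1).
\]
By \eqref{fixed}, $\partial_2a$ is close to $\partial_2V$ on this interval and $\partial_2^2a$ is bounded. So $\|\tilde a-\tau_\vartheta a\|_\infty\le\frac12\|u(t_1)\|_\infty$ at time $t_1+t_0$. Iterating, with summable rotations $\vartheta$, proves stability.

\emph{Speed.} We drop the index $h$. A time shift by half a period changes $d$ to $-d$. By uniqueness, $v=v_2d^2+O(d^4)$ and $A=V+dA_1+d^2A_2+O(d^3)$, where $A_1$ has zero average. Expanding $\partial_tA-v\partial_2A=-A+Wf(A)+I$ gives $A_1=\Re(ye^{i\Omega t})$ and
\[
(\partial_t+\cL)A_2=v_2\,\partial_2V+\tfrac12W\bigl(f''(V)A_1^2\bigr).
\]
Multiply by $g\,\partial_2V$, integrate, and average in time. Since $W(g\,\partial_2V)=\partial_2V$,
\[
v_2\|\partial_2V\|_g^2=-\frac14\int|y|^2\partial_2g=\frac12\Re\int g\,\bar y\,\partial_2y .
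\]
Now multiply $(1+i\Omega)y-W(gy)=\chi$ by $\partial_2(g\bar y)$, integrate, and take real parts. As $\partial_2W$ is skew-adjoint and $\partial_2\chi=0$, we obtain $\Re\int g\bar y\,\partial_2y=\Omega J$.
\end{proof}

The next lemma allows us to test the dependence of $J$ on the stimulus with any convenient profile and frequency.

\begin{lemma}\label{analytic}
In Proposition~\ref{speed}, let $S$ be real-analytic. Assume that $D_hJ(0,\Omega_0)\ne0$ for some $\Omega_0>0$. Let $\lambda>0$ and let $T$ be either profile in \eqref{tunnel}. Then, for every $\theta$ outside a discrete set, $D_hJ(0,\Omega)T\ne0$ for all but finitely many $\Omega>0$.
\end{lemma}

\begin{proof}
The derivative of $V_h$ at $0$ in the direction $h$ is $V'=(\cL+\Pi)^{-1}h$. The corresponding derivatives of $g$ and $y$ are $g'=f''(V)V'$ and $y'=(i\Omega+\cL)^{-1}W(g'y)$. The operator $(i\Omega+\cL)^{-1}W$ is symmetric for the bilinear pairing $\int uu'$. An integration by parts gives $D_hJ(0,\Omega)h=\int BV'$, with
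\[
B=f''(V)\,\Im\Bigl[\bar y\,\partial_2y-y\,(i\Omega+\cL)^{-1}W\bigl(g\,\partial_2\bar y+\partial_2(g\bar y)\bigr)\Bigr].
\]
Therefore
\[
D_hJ(0,\Omega)h=\int_\R Y_\Omega\,h\,dx_1,\qquad Y_\Omega=\int_0^Pg\,(\cL+\Pi)^{-1}(B/g)\,dx_2 .
\]
The state $V=Wf(V)+S$ is real-analytic. The inverses above preserve real-analyticity, because $W$ and $\Pi$ have real-analytic range. They preserve decay by Lemma~\ref{spaces}, and $\partial_2y=(1+i\Omega)^{-1}\partial_2W(gy)$ is decaying. So $Y_\Omega$ is real-analytic and integrable.

Since $Y_{\Omega_0}\not\equiv0$, the function $\theta\mapsto\int Y_{\Omega_0}T\,dx_1$ is real-analytic and not constant. Its zeros are thus discrete. Fix any other $\theta$. Writing $\bar y=(-i\Omega+\cL)^{-1}\chi$, we see that $\Omega\mapsto D_hJ(0,\Omega)T$ extends meromorphically to a neighborhood of $\R\cup\{\infty\}$ in the Riemann sphere. Here we use that $\cL$ is bounded and that $0$ is an isolated simple eigenvalue. This function is nonzero at $\Omega_0$, so it has finitely many real zeros.
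\end{proof}

\section{Reproducibility of the rotating funnel}\label{repro}

\begin{theorem}\label{main}
Assume \eqref{H}. Fix an integer $N\ge1$ and $\delta\in(0,1)$. For every sufficiently large $L$, there exist a mean input $b>0$, a circumference $P=2\pi N\bigl(1+(\frac52+o(1))L^{-2}\bigr)$, and numbers $u_b,\alpha,d_0>0$ with the following property.

Let $\lambda>0$ and let $T$ be either tunnel in \eqref{tunnel}. Take any $\theta$ outside a discrete set, and then any $\Omega>0$ outside a finite set. There are $c_\Omega,d_\Omega>0$, with $d_\Omega\ge d_0\Omega$ if $\Omega\ge1$, such that for $|c|\le c_\Omega$ and $|d|\le d_\Omega$ equation \eqref{NF} with input \eqref{input} has a stable pattern $a$ of speed $v=v(c,d)$. Moreover:
\begin{enumerate}
\item[(i)] With $q=2\pi N/P$, for all $t$ and all $|x_1|\le(1-\delta)\pi L/2$,
\[
\bigl|a(x,t)-u_b-\alpha\cos^3(x_1/L)\cos\bigl(q(x_2-vt)\bigr)\bigr|\le\delta\alpha .
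\]
\item[(ii)] $v(c,d)=c\,d^2\bigl(K+O(|c|+d^2)\bigr)$ for some $K\ne0$.
\item[(iii)] For all but finitely many $d\in[-d_\Omega,d_\Omega]$, one has $v(c,d)\ne0$ for all sufficiently small $c\ne0$.
\end{enumerate}
The mirror image $a(x_1,-x_2,t)$ is a stable pattern of speed $-v$ for the same input.
\end{theorem}

By (i), the percept is a funnel with $N$ blades. By (iii), the flicker need not be weak: at high frequency, the admissible range of $d$ contains the whole range $[0,b]$ of physical modulation depths. By Remark~\ref{range} and Proposition~\ref{weak}, $\mu_*$ is the exact infimum of the connectivities at which a ring input can induce a rotating funnel for some $P$.

\subsection{The rotation-invariant response to the annulus}

We first take $c=d=0$. We parametrize $b$ and $q=2\pi N/P$ by two numbers $(r,s)$ through
\[
f'(u_b)=g_*(1+rL^{-4}),\qquad b=u_b-w(0)f(u_b),\qquad q^2=1-sL^{-2},
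\]
where $u_b$ is close to $u_*$. On functions $\psi(x_1)e^{ikqx_2}$ with $k\in\frac1N\Z$, the operator $W$ acts as the convolution $W_k$ in $x_1$ with symbol $w(\sqrt{\xi^2+k^2q^2})$. Define $\beta>0$ by
\begin{equation}\label{symbol}
p(t):=1-g_*w(\sqrt t)=\beta(t-1)^2+O\bigl((t-1)^3\bigr).
\end{equation}
Let $E_1(s)$ and $E_2(s)$ be the minima of $\int(\Psi''+s\Psi)^2dX$ over the even and the odd functions of $H_0^2(-\frac\pi2,\frac\pi2)$ with unit $L^2$ norm. Finally, let
\[
e_1(X)=\frac4{\sqrt{5\pi}}\cos^3X,\qquad e_2(X)=\frac4{\sqrt\pi}\cos^2X\sin X\qquad(|X|\le\pi/2),
\]
extended by zero. These two functions are orthonormal.

\begin{lemma}\label{clamped}
$E_1(5)=E_2(5)=16$, and the only minimizers are $\pm e_1$ and $\pm e_2$. Moreover, $E_1'(5)=32/5$ and $E_2'(5)=0$.
\end{lemma}

\begin{proof}
The $\pi$-antiperiodic extension of $\Psi$ is locally $H^2$, and its Fourier series contains only odd frequencies $k$. For these, $(5-k^2)^2\ge16$, with equality exactly when $|k|\in\{1,3\}$. Among such combinations, the boundary conditions leave $3\cos X+\cos3X$ and $\sin X+\sin3X$. These are multiples of $e_1$ and $e_2$. Each eigenvalue is simple in its parity class, so $E_j'(5)=2(5-\|e_j'\|_2^2)$. Finally, $\|e_1'\|_2^2=9/5$ and $\|e_2'\|_2^2=5$.
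\end{proof}

The next two lemmas are proved in Appendix~\ref{appendix}.

\begin{lemma}\label{base}
Let $(r,s)$ lie in a sufficiently small closed disc centered at $(16\beta,5)$. For large $L$ there is an even solution $U\in\cX(\R)$ of $U=W_0f(U)+b\chi$, continuous in $(r,s)$. With $G=f'(U)$, the following hold uniformly in $(r,s)$ as $L\to\infty$.
\begin{enumerate}
\item[(a)] $\|U^{(j)}\|_\infty\le C\ell^{-j}$ for $j\le2$, and $|U-u_b|\le C(1-\chi)+O(L^{-n})$ for every $n$.
\item[(b)] The top of the spectrum of $W_1G$ is a simple eigenvalue $\Lambda_1$ on even functions and $\Lambda_2$ on odd functions, and $L^4(\Lambda_j-1)\to r-\beta E_j(s)$.
\item[(c)] Let $\phi_j$ be the real eigenfunctions, with $\int G\phi_j^2\,dx_1=g_*L$. The functions $\phi_j(L\,\cdot)$ are bounded in $H^2(\R)$. If $s\to5$ and the signs are suitably chosen, they converge to $e_j$ in $H^1(\R)$.
\item[(d)] On the $G$-orthogonal complement of the four functions $\phi_je^{\pm iqx_2}$ in $L^2(\cC)$, one has $1-WG\ge C^{-1}L^{-4}$. For $k=0,2$, the operators $R_k=(1-W_kG)^{-1}$ have norm $O(L^2)$ on $L^2(\R)$.
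\end{enumerate}
\end{lemma}

Call a family of functions $h(x_1)$ \emph{slow} if $\|h^{(j)}\|_2\le CL^{1/2}\ell^{-j}$ for $j\le2$. Examples are $\chi$ and $f''(U)\phi_i\phi_j$.

\begin{lemma}\label{slow}
For slow $h,\tilde h$ and $k=0,2$,
\[
\int\tilde h\,R_kh\,dx_1=\int\frac{\tilde h\,h}{1-w(kq)G}\,dx_1+O(1),\qquad
\int\tilde h\,R_kW_kh\,dx_1=\int\frac{w(kq)\,\tilde h\,h}{1-w(kq)G}\,dx_1+O(1).
\]
\end{lemma}

\subsection{A stable funnel without mirror symmetry}

Set $\rho=\delta/2$ and $\e=L^{-n}$. We write $O^*(\e^j)$ for a quantity bounded by $CL^{n'}\e^j$, with an exponent $n'$ that does not depend on $n$. Only finitely many such exponents occur, and we fix $n$ larger than all of them plus $4$.

By Lemma~\ref{clamped}, the map $(r,s)\mapsto(r-\beta E_1(s),r-\beta E_2(s))$ is a local diffeomorphism sending $(16\beta,5)$ to $0$. The $\Lambda_j$ are continuous in $(r,s)$. By Lemma~\ref{base}(b) and Brouwer degree, for large $L$ we can choose $(r,s)$ so that
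\begin{equation}\label{tune}
\Lambda_j=1+\e^2m_j,\qquad m_1=33+15\rho^2,\quad m_2=15+25\rho^2 .
\end{equation}
Then $(r,s)\to(16\beta,5)$. This fixes $b$ and $P$.

Choose an odd function $t_0\in C_c^\infty(\R)$ with $\int t_0e_1e_2\,dX=1$, and let $T_0(x_1)=t_0(x_1/L)$. We add to the input $b\chi$ the static test stimulus $\e^2h_*$, where
\[
h_*=\frac{mT_0+m_0\chi}{C_*},\qquad C_*=\frac{f''(u_*)}{g_*(1-g_*w(0))}>0,
\]
and $m,m_0$ are real parameters. To a real $2\times2$ matrix $Z$ we associate
\[
u_Z=2\varsigma\sum_{j=1}^2\phi_j(x_1)\bigl(Z_{j1}\cos qx_2+Z_{j2}\sin qx_2\bigr),\qquad\varsigma^2=\frac{100\pi}{7\Gamma},
\]
and we extend this notation linearly to complex matrices. The map $Z\mapsto u_Z$ is a multiple of an isometry for $\langle\cdot,\cdot\rangle_G$. Also $\partial_2u_Z=q\,u_{Z\mathsf R}$, where $\mathsf R=\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$. Let $\cX^\perp$ be the set of functions in $\cX(\cC)$ that are $G$-orthogonal to every $u_Z$, and let $\cL_U=1-WG$.

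\begin{lemma}\label{reduction}
For $(Z,m,m_0)$ in any fixed bounded set and $L$ large, there are smooth maps $u^\perp(Z,m,m_0)\in\cX^\perp$ and $F_L(Z,m,m_0)\in\R^{2\times2}$ such that $\cU=U+\e u_Z+u^\perp$ satisfies
\begin{equation}\label{LS}
-\cU+Wf(\cU)+b\chi+\e^2h_*=\e^3u_{F_L}.
\end{equation}
The map $u^\perp$ is $O^*(\e^2)$ in $C^2$. Moreover, $F_L\to F$ in $C^2$, where $F=MZ$ and
\[
M=\begin{pmatrix}m_1+m_0&m\\m&m_2+m_0\end{pmatrix}-\cQ(ZZ^{\mathsf T}),\qquad
\cQ(X)=\begin{pmatrix}33X_{11}+15X_{22}&30X_{12}\\30X_{12}&15X_{11}+25X_{22}\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{base}(d), and because $W$ maps $L^2$ to $\cX$, the inverse of $\cL_U$ on $\cX^\perp$ has norm $O(L^4)$. The component of \eqref{LS} in $\cX^\perp$ is therefore solved by contraction. Write $u_Z=\Phi e^{iqx_2}+\bar\Phi e^{-iqx_2}$, where $\Phi=\varsigma\sum_jz_j\phi_j$ and $z_j=Z_{j1}-iZ_{j2}$. Below, derivatives of $f$ are evaluated at $U$. Taylor's formula gives, in $C^2$,
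\begin{gather*}
u^\perp=\e^2\bigl(\psi_0+\psi_2e^{2iqx_2}+\bar\psi_2e^{-2iqx_2}\bigr)+O^*(\e^3),\\
\psi_0=R_0W_0(f''|\Phi|^2)+R_0h_*,\qquad\psi_2=\tfrac12R_2W_2(f''\Phi^2).
\end{gather*}
The terms of order $\e^2$ contain no harmonic $e^{\pm iqx_2}$. The remaining component of \eqref{LS} thus gives, again in $C^2$,
\[
(F_L)_{j1}-i(F_L)_{j2}=m_jz_j+\frac1{\varsigma g_*L}\int\phi_j\Bigl(f''\Phi\psi_0+f''\bar\Phi\psi_2+\tfrac12f'''|\Phi|^2\Phi\Bigr)dx_1+O^*(\e).
\]
The main term is a polynomial in $(Z,m,m_0)$. By Lemma~\ref{base}(a),(c), Lemma~\ref{slow} and \eqref{Gamma}, it converges coefficientwise to
\[
(m_j+m_0)z_j+m\,z_{3-j}-\varsigma^2\Gamma\int e_j\,|z_1e_1+z_2e_2|^2(z_1e_1+z_2e_2)\,dX .
\]
Now $|z_1e_1+z_2e_2|^2=\sum_{k,l}(ZZ^{\mathsf T})_{kl}e_ke_l$. The integrals of $e_1^3e_2$ and $e_1e_2^3$ vanish, and Wallis' formula gives
\[
\Bigl(\int e_1^4\,dX,\ \int e_1^2e_2^2\,dX,\ \int e_2^4\,dX\Bigr)=\frac7{100\pi}\,(33,15,25).\qedhere
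\]
\end{proof}

From now on $m_0=0$, except when we differentiate with respect to it. By \eqref{tune}, $M=0$ at $m=0$ and $Z_0=\operatorname{diag}(1,\rho)$.

\begin{proposition}\label{chiral}
For large $L$ and $m$ in a fixed neighborhood of $0$, there is a smooth curve $Z_L(m)$ of zeros of $F_L$. It converges in $C^1$ to a curve $Z(m)$ with $Z(0)=Z_0$, along which $M=0$. The stationary state $V=\cU(Z_L(0),0,0)$ for the input $b\chi$ is nondegenerate and satisfies $V(-x)=V(x)$.
\end{proposition}

\begin{proof}
The derivative $D_ZF(Z_0,0,0)$ is symmetric. With $\wh X=\zeta Z_0^{\mathsf T}+Z_0\zeta^{\mathsf T}$, its quadratic form is
\[
\zeta\mapsto-\tfrac12\bigl(33\wh X_{11}^2+30\wh X_{11}\wh X_{22}+25\wh X_{22}^2+60\wh X_{12}^2\bigr).
\]
It thus has three negative eigenvalues, and its kernel is spanned by $Z_0\mathsf R$. By the implicit function theorem, there is a unique $Z_L(m)$ near $Z_0$ and orthogonal to $Z_0\mathsf R$ at which $F_L$ is a multiple of $Z_0\mathsf R$. These curves converge in $C^1$.

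Multiply \eqref{LS} by $\partial_2f(\cU)$ and integrate. Every term on the left gives zero, since $\partial_2W$ is skew-adjoint and the input is a ring input. Also $\partial_2f(\cU)=\e qG\,u_{Z\mathsf R}+O^*(\e^2)$ in $L^2$. Since $Z_L(m)$ is close to $Z_0$, the multiple must be zero. In the limit $MZ(m)=0$, so $M=0$.

For $m=0$, the symmetry $x\mapsto-x$ preserves the problem. It changes the signs of $Z_{12}$ and $Z_{21}$, so it fixes $Z_0$ and reverses $Z_0\mathsf R$. By uniqueness, $V(-x)=V(x)$.

Finally, $\cL=\cL_U+O^*(\e)$. By Lemma~\ref{base}(d), the spectrum of $\cL$ below $C^{-1}L^{-4}$ consists of exactly four eigenvalues. Differentiating \eqref{LS} gives
\begin{equation}\label{dZ}
\cL\,(D_Z\cU\,\zeta)=-\e^3u_{D_ZF_L\zeta},\qquad D_Z\cU\,\zeta=\e u_\zeta+O^*(\e^2).
\end{equation}
Let $\zeta$ run over an orthonormal eigenbasis of $D_ZF(Z_0,0,0)$. After normalization, we get four asymptotically orthonormal approximate eigenvectors of the self-adjoint operator $\cL$, with errors $o(\e^2)$. The four eigenvalues, divided by $\e^2$, therefore converge to those of $-D_ZF(Z_0,0,0)$. Three are positive. The fourth is $0$, because $\partial_2V$ is a nonzero element of $L^2$ in the kernel.
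\end{proof}

\subsection{The speed does not vanish}

We apply Proposition~\ref{speed} to this state $V$, with $S=b\chi$.

\begin{proposition}\label{nonzero}
For large $L$, one has $D_hJ(0,\e^2)T_0\ne0$.
\end{proposition}

\begin{proof}
For small $m$, local uniqueness shows that $\cU(Z_L(m),m,0)$ is a rotation of $V_h$, where $h=\e^2mT_0/C_*$. Rotations do not change $J$, so we compute along this curve. Let $g$, $\cL$ and $y=(i\e^2+\cL)^{-1}\chi$ now refer to it.

\emph{Step 1: reduction to matrices.} Set
\[
\zeta_L=(i-D_ZF_L)^{-1}\partial_{m_0}F_L,\qquad\tilde y=C_*\e^{-2}\bigl(D_Z\cU\,\zeta_L+\partial_{m_0}\cU\bigr).
\]
By \eqref{dZ} and the $m_0$-derivative of \eqref{LS},
\[
(i\e^2+\cL)\tilde y=\chi+R,\qquad R=iC_*\bigl(D_Zu^\perp\zeta_L+\partial_{m_0}u^\perp\bigr).
\]
Both $R$ and $\partial_mR$ are $O^*(\e^2)$, and $R$ lies in the complexification of $\cX^\perp$. Hence
\[
(i\e^2+\cL)(\tilde y-y-\cL_U^{-1}R)=-(i\e^2+\cL-\cL_U)\cL_U^{-1}R=O^*(\e^3).
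\]
By self-adjointness, $(i\e^2+\cL)^{-1}$ has norm $O(\e^{-2})$ on $L^2$. So $\tilde y-y=O^*(\e)$. Since $\partial_m\cL=O^*(\e)$, we also get
\[
\partial_m(\tilde y-y)=(i\e^2+\cL)^{-1}\bigl(\partial_mR-(\partial_m\cL)(\tilde y-y)\bigr)=O^*(1).
\]
Thus $\e y=C_*u_{\zeta_L}+O^*(\e)$ in $L^2$, together with its $m$-derivative. This expansion may be differentiated in $x_2$, because $\partial_2y=(1+i\e^2)^{-1}\partial_2W(gy)$. Substituting in \eqref{law} and using $Pq=2\pi N$, we find
\begin{equation}\label{limitJ}
\e^2L^{-1}J\longrightarrow8\pi N\varsigma^2g_*C_*^2\,\Im(\zeta^*\zeta)_{12},\qquad\zeta=(i-D_ZF)^{-1}Z(m),
\end{equation}
together with the $m$-derivative at $m=0$. Here $\zeta^*$ is the conjugate transpose.

\emph{Step 2: the limit.} Along $Z=Z(m)$ we have $M=0$. So $X=ZZ^{\mathsf T}$ has entries $X_{11}=1$, $X_{22}=\rho^2$ and $X_{12}=m/30$. Put $\wh X=\zeta Z^{\mathsf T}+Z\zeta^{\mathsf T}$ and $B=\mathrm{Id}-\cQ(\wh X)$, a complex symmetric matrix. The equation for $\zeta$ reads $i\zeta=BZ$. Consequently $i\wh X=BX+XB$, and
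\[
\Im(\zeta^*\zeta)_{12}=\det Z\;\Im(\bar BB)_{12}=\det Z\;\Im\bigl(\overline{(B_{11}-B_{22})}\,B_{12}\bigr).
\]
The off-diagonal entry of $i\wh X=BX+XB$ gives
\[
B_{12}=-m\,\frac{B_{11}+B_{22}}{i+30(1+\rho^2)}.
\]
At $m=0$, the diagonal entries give
\[
(i+66)B_{11}+30\rho^2B_{22}=i,\qquad30B_{11}+(i+50\rho^2)B_{22}=i.
\]
The determinant $\Delta$ of this system has imaginary part $66+50\rho^2\neq0$. The solution is $B_{11}=i(i+20\rho^2)/\Delta$ and $B_{22}=i(i+36)/\Delta$. Therefore
\[
\frac d{dm}\Big|_{m=0}\Im(\zeta^*\zeta)_{12}=\frac{32\rho\,(9-5\rho^2)(3+5\rho^2)}{|\Delta|^2\bigl(1+900(1+\rho^2)^2\bigr)}>0,
\]
since $0<\rho<1$. The result follows from \eqref{limitJ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
On $|x_1|\le(1-\delta)\pi L/2$ we have $1-\chi\le2e^{-\delta\pi L^{1/4}/2}$, so $U=u_b+o(\e)$ there. Let $\alpha=8\varsigma\e/\sqrt{5\pi}$ and $X=x_1/L$. By Proposition~\ref{chiral} and Lemma~\ref{base}(c), uniformly on this region,
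\[
V=u_b+\alpha\bigl(\cos^3X\cos qx_2+\rho\sqrt5\cos^2X\sin X\sin qx_2+o(1)\bigr).
\]
The second term in the bracket is at most $\rho=\delta/2$ in absolute value. Fix $L$ large. Proposition~\ref{speed} with $h=cT$ provides the stable pattern. Decreasing $r_\Omega$ if necessary, uniformly for $\Omega\ge1$, we have $\|A-V\|_\infty\le\delta\alpha/4$. This gives (i), with $c_\Omega=r_\Omega/3$ and $d_\Omega=r_\Omega\sqrt{1+\Omega^2}/3$.

If $c=0$, the map $(A(x,t),v)\mapsto(A(-x,t),-v)$ preserves \eqref{fixed} and the condition on $\Pi(A-V)$. By uniqueness, $A$ is even in $x$ and $v(0,d)=0$. In particular $J(0,\Omega)=0$. We also know that $v$ is smooth and even in $d$, with $v(c,0)=0$. Hence the expansion in (ii) holds, with
\[
K=\frac{\Omega\,D_hJ(0,\Omega)T}{2\|\partial_2V\|_g^2}.
\]
By Proposition~\ref{nonzero} and Lemma~\ref{analytic}, $K\ne0$ outside the stated exceptional sets.

For (iii), take $c=0$. Then $A$ solves \eqref{fixed} with $v=0$ in the space of functions even in $x$. This equation is analytic in $(A,d)$. Its linearization on that space is invertible, because the neutral mode $\partial_2V$ is odd. So $A$ is real-analytic in $d$ on a neighborhood of $[-d_\Omega,d_\Omega]$. The pair $(\partial_cA,\partial_cv)$ at $c=0$ solves an invertible linear system whose coefficients are analytic in $d$. Thus $\partial_cv(0,d)=Kd^2+O(d^4)$ is a nonzero analytic function, and it has finitely many zeros in $[-d_\Omega,d_\Omega]$.

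The last assertion holds because $x_2\mapsto-x_2$ is a symmetry of \eqref{NF} and of the input.
\end{proof}

\begin{remark}
The tuning of $b$ and $P$ need not be exact. After rescaling $x_2$ and $t$, equation \eqref{fixed} and its invertible linearization depend continuously on $b,P,\mu,c,d,\Omega$ and on the parameters of $\omega$ and $f$. A stable pattern with $v\neq0$ given by the theorem therefore persists on an open set of these parameters.
\end{remark}

\section{Concluding remarks and discussion}\label{conclusion}

We have shown that one population of neurons with symmetric connections can respond to static rings and a flickering annulus with a stable rotating funnel. Within this model, the role of flicker proposed in \cite{TPC} is confirmed: flicker is necessary for rotation, and under the conditions of Theorem~\ref{main} it produces rotation. The theorem also makes testable predictions. For weak stimuli, the speed is linear in the contrast of the rings and quadratic in the depth of the flicker. Both directions of rotation are stable for the same display, and reversing the contrast of the rings reverses the motion of a given funnel.

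The scope of the result should be stated plainly. It concerns patterns of small amplitude near onset, rings of small contrast, and a small open set of mean inputs and cortical scales. The speeds obtained are small, and we make no quantitative comparison with \cite{BT}. The radial orientation of the illusory stripes is selected by the annulus, which carries a motionless funnel even when $c=0$. The role of the tunnel is to break the symmetry that prevents this funnel from turning. The percept is read relative to the mean potential $u_b$ in the annulus, rather than relative to zero as in \cite{TPC}. We do not claim that the same parameters reproduce the converse experiment, in which a funnel induces a tunnel.

It would be valuable to obtain both experiments with one set of cortical parameters, and to follow the rotating funnels to large contrast. Formula \eqref{law} holds at every nondegenerate state, however far from onset, and requires only one linear solve. It could serve as the starting point for a numerical study of these questions.

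\appendix

\section{Complementary results}\label{appendix}

\subsection{Proof of Lemma~\ref{base}}

\emph{Step 1: approximate solutions.} Let $\cO_j$ be the class of families of functions $h$ such that $|h^{(k)}|\le C_k\ell^{-j-k}\chi(1-\chi)$ for all $k\ge0$. From \eqref{chi}, $\chi'\in\cO_1$ and $|(\log(\chi(1-\chi)))'|\le1/\ell$. The kernel of $W_0$ is even and has Gaussian decay. By Taylor's formula,
\begin{equation}\label{taylor}
h''\in\cO_j\quad\Longrightarrow\quad(W_0-w(0))h\in\cO_j .
\end{equation}
Since $w(0)<w(1)$, the derivative of $u\mapsto u-w(0)f(u)$ has a positive lower bound on $[0,u_b]$. Hence $b>0$, and we can define $U_0\in[0,u_b]$ by $U_0-w(0)f(U_0)=b\chi$. Then $U_0\asymp\chi$ and $u_b-U_0\asymp1-\chi$. Define recursively
\[
D_j=U_j-W_0f(U_j)-b\chi,\qquad U_{j+1}=U_j-\frac{D_j}{1-w(0)f'(U_0)} .
\]
We claim that $D_j\in\cO_{2j+2}$ and $U_j-U_0\in\cO_2$. For $j=0$ this follows from \eqref{taylor}. If it holds for $j$, then $U_{j+1}-U_j\in\cO_{2j+2}$ and
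\[
f(U_{j+1})-f(U_j)-f'(U_0)(U_{j+1}-U_j)\in\cO_{2j+4}.
\]
So \eqref{taylor} gives $D_{j+1}\in\cO_{2j+4}$, which proves the claim. In particular, for large $L$ we have $0\le U_j\le u_b$ and $u_b-U_j\asymp1-\chi$.

\emph{Step 2: the sectors $|k|\ne1$.} Let $G=f'(U_j)+O(L^{-8})$ uniformly. Since $f''$ has a positive lower bound on $[0,u_b]$,
\[
g_*/G-1=\cV-rL^{-4}+O(L^{-8}),\qquad\cV:=\frac{g_*}{f'(U_j)}-\frac{g_*}{f'(u_b)}\asymp1-\chi .
\]
With $\psi=G\phi$, the Rayleigh quotient of $1-W_kG$ at $\phi$ is $\cE_k(\psi)/\int(g_*/G)|\psi|^2dx_1$, where
\[
\cE_k(\psi)=\int\Bigl(\frac{g_*}G-1\Bigr)|\psi|^2dx_1+\frac1{2\pi}\int p(\xi^2+k^2q^2)|\wh\psi|^2d\xi .
\]
The function $p$ of \eqref{symbol} satisfies $p(t)\asymp\min(1,(t-1)^2)$ for $t\ge0$. If $|k|>1$, then $|k|\ge1+1/N$, so $\cE_k(\psi)\ge C^{-1}\|\psi\|_2^2$.

If $|k|<1$, then $\xi_k=\sqrt{1-k^2q^2}\ge C^{-1}$. Let $\mathsf P$ be the Fourier projection on $\{||\xi|-\xi_k|<1/(8L)\}$, and let $\mathsf Q$ be multiplication by the indicator of $\{|x_1|\le\pi L/2\}$. The Hilbert--Schmidt norm of $\mathsf{QP}$ is $1/2$. Therefore
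\[
\|\psi\|_2\le2\|(1-\mathsf Q)\psi\|_2+2\|(1-\mathsf P)\psi\|_2 .
\]
We have $\cV\ge C^{-1}$ for $|x_1|\ge\pi L/2$, and $p(\xi^2+k^2q^2)\ge C^{-1}L^{-2}$ outside the frequency set of $\mathsf P$. Altogether,
\begin{equation}\label{gap}
\cE_k(\psi)\ge C^{-1}L^{-2}\|\psi\|_2^2\qquad\text{for all }|k|\ne1 .
\end{equation}

\emph{Step 3: the exact solution.} By \eqref{gap}, the inverse of $1-W_0f'(U_j)$ has norm $O(L^2)$ on $L^2$, hence on $\cX$. Also $\|D_j\|_\cX=O(L^{-1-3j/2})$. For $j\ge10$, the contraction principle gives a unique solution $U$ in the ball of radius $L^{-3}$ about $U_j$, and $\|U-U_j\|_\cX=O(L^{1-3j/2})$. This solution is continuous in $(r,s)$. By uniqueness it is even, and it does not depend on $j$ for large $L$. The identity $U-U_j=W_0(f(U)-f(U_j))-D_j$ controls its derivatives. This proves (a), and shows that Step 2 applies to $G=f'(U)$.

\emph{Step 4: the sectors $|k|=1$.} It suffices to argue along sequences $L\to\infty$ for which $(r,s)$ converges. With $\psi(x_1)=\Psi(x_1/L)$,
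\[
L^3\cE_1(\psi)=\int\bigl(L^4\cV(LX)-r+o(1)\bigr)|\Psi|^2dX+\frac1{2\pi}\int L^4p\Bigl(1+\frac{\Xi^2-s}{L^2}\Bigr)|\wh\Psi|^2d\Xi .
\]
The potential $L^4\cV(LX)$ is nonnegative. It tends to $0$ locally uniformly in $(-\frac\pi2,\frac\pi2)$ and is at least $C^{-1}L^4$ outside. The multiplier is comparable to $\min(L^4,(\Xi^2-s)^2)$ and tends locally uniformly to $\beta(\Xi^2-s)^2$.

A sequence $\Psi$ with bounded norm and bounded energy thus has uniformly small tails in both $X$ and $\Xi$, so it is precompact in $L^2$. Each limit vanishes outside the interval. By Fatou's lemma it belongs to $H^2(\R)$, hence to $H_0^2(-\frac\pi2,\frac\pi2)$, and the lower limit of the energies is at least
\[
\int\bigl(\beta|\Psi''+s\Psi|^2-r|\Psi|^2\bigr)dX .
\]
Conversely, for fixed $\Psi\in C_c^\infty(-\frac\pi2,\frac\pi2)$ the energy converges to this value. In both cases the rescaled denominator of the Rayleigh quotient tends to $\|\Psi\|_2^2$.

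It follows that, in each parity class, every min--max value of $L^4(1-W_1G)$ converges to the corresponding eigenvalue of the limit form. By Lemma~\ref{clamped}, if the disc is small, the second limit eigenvalue in each class is positive and is separated from the first, uniformly in $(r,s)$. This proves (b) and, with \eqref{gap}, also (d). The same compactness gives $\phi_j(L\,\cdot)\to e_j$ in $L^2$ when $s\to5$.

Finally, $\phi_j=\Lambda_j^{-1}W_1\psi$ with $\psi=G\phi_j$, and
\[
\xi^4\,w\bigl(\sqrt{\xi^2+q^2}\bigr)^2\le C\min(1,\xi^4)\le C\bigl(p(\xi^2+q^2)+L^{-4}\bigr).
\]
Hence $\|\phi_j''\|_2\le CL^{-2}\|\phi_j\|_2$. So $\phi_j(L\,\cdot)$ is bounded in $H^2$, and interpolation gives the convergence in $H^1$. This proves (c).\qed

\subsection{Proof of Lemma~\ref{slow}}

Let $B=(1-w(kq)G)^{-1}$ and $D=W_k-w(kq)$. The function $B$ is bounded, because $G\le g_*+o(1)$ and $w(0),w(2)<w(1)$. By Lemma~\ref{base}(a), multiplication by $B$ or $G$ preserves slow families. The symbol of $D$ is $O(\xi^2)$, so $\|Dh\|_2=O(L^{1/2}\ell^{-2})=O(L^{-1})$ for slow $h$. The resolvent identity gives
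\[
R_k=B+BDGB+BDGR_kDGB .
\]
Since $D$ is symmetric, the last two terms contribute to $\int\tilde hR_kh\,dx_1$ at most
\[
\|D(B\tilde h)\|_2\|GBh\|_2+C\|R_k\|\,\|D(B\tilde h)\|_2\|D(GBh)\|_2=O(L^{-1/2})+O(1),
\]
where we used Lemma~\ref{base}(d). This proves the first formula. For the second, apply the first to $W_kh$, which is slow and equals $w(kq)h+O(L^{-1})$ in $L^2$.\qed

\end{document}
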